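# The Small-Gain Speed Limit: Optimal Convergence Rates to Nash Equilibria in Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Small-Gain Nash (SGN) condition of Sharma [1] turns curvature bounds $\mu_i$ and coupling bounds $L_{ij}$ into a certified convergence rate for gradient play. We determine how far this rate can be improved. Let $\ell_i$ be player $i$'s smoothness in its own variable, and let $\gamma_*$ be the smallest positive root of

$$\det\big(\operatorname{diag}(\mu_i-\gamma^2\ell_i)-(1+\gamma)L\big)=0 .$$

For every SGN certificate, we construct high-dimensional games on which no algorithm converges faster than $(1-\gamma_*)^n$ in $n$ rounds, even with randomization, parallel queries and higher derivatives. This rate is exactly optimal for separable games, a class that contains all unconstrained quadratic games. For general SGN games with convex constraints, a projected method using one gradient per player per round attains it up to a factor of two in the exponent. With condition number $\kappa$ and loop gain $1-\delta$, the optimal cost per digit of accuracy is $\Theta(\sqrt{\kappa/\delta}+1/\delta)$, against $\kappa^2/\delta^2$ for the SGN Euler certificate. Explicit integrators of the gradient flow cannot reach the optimum: they need $\Omega(\sqrt\kappa/\delta)$ evaluations, in every metric and at every fixed timescale ratio.

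## 1 Introduction

Gradient play converges when each player's own curvature outweighs the influence of the others. Sharma [1] turns this principle into a certificate. From block bounds $(\mu,L)$, the SGN condition produces a weighted metric in which the pseudo-gradient is strongly monotone, in the tradition of Rosen [2]. With margin $\alpha$ and Lipschitz constant $\beta$, projected Euler then needs $O(\beta^2/\alpha^2)$ steps per digit of accuracy. The bound stated in [1] for the fourth-order Runge–Kutta method (RK4) gives $O(\beta/\alpha)$.

These are guarantees for two particular methods. We ask a question about the certificate itself: given the block bounds, what is the best rate that any method can guarantee?

The answer is again a small-gain test. Converging at rate $(1-\gamma)^n$ uses up part of each player's curvature and leaves

$$\theta_i(\gamma)=\frac{\mu_i-\gamma^2\ell_i}{1+\gamma}$$

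to absorb the couplings. The limit $\gamma_*$ is the point at which SGN, with $\theta_i(\gamma)$ in place of $\mu_i$, ceases to hold.

**Contributions.**

- We prove the lower bound $(1-\gamma_*)^n$ for every certificate, with any number of players and any coupling network (Theorem 3.2).
- We match it up to a factor of two in the exponent for all SGN games, including constrained games with nonlinear couplings (Theorem 4.1).
- We match it exactly for separable games, so their minimax linear rate is $1-\gamma_*$ (Theorem 4.2 and Corollary 4.3).
- We show that Runge–Kutta, extragradient and momentum methods can be polynomially slower than this optimum, whatever metric is designed for them (Theorem 5.1).

## 2 Preliminaries

### 2.1 Games and block bounds

There are $N$ players, with nonempty closed convex strategy sets $\mathcal X_i\subseteq\mathbb R^{d_i}$ and continuously differentiable costs $f_i$. The pseudo-gradient $F$ has blocks $F_i=\nabla_{x_i}f_i$. Each block carries the Euclidean norm. For weights $w\in\mathbb R^N_{++}$, we write $\|x\|_{M(w)}^2=\sum_iw_i\|x_i\|^2$.

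**Definition 2.1 (Games with given block bounds).** Let $0<\mu_i\le\ell_i$, $L_{ij}\ge0$ and $L_{ii}=0$. The class $\mathcal G(\mu,\ell,L)$ consists of the games, in any dimensions, such that for all feasible $x,y$ and all $i$:

1. $f_i(\cdot,x_{-i})$ is $\mu_i$-strongly convex with $\ell_i$-Lipschitz gradient;
2. $\|F_i(x_i,x_{-i})-F_i(x_i,y_{-i})\|\le\sum_jL_{ij}\|x_j-y_j\|$.

These conditions imply the block bounds of [1, Definition 2.1]. If $F$ is $\beta$-Lipschitz in some $M(w)$, one may take $\ell_i=\beta$.

**Definition 2.2 (Separable games).** A game in $\mathcal G(\mu,\ell,L)$ is *separable* if $\mathcal X_i=\mathbb R^{d_i}$ and

$$F_i(x)=\mu_ix_i+\nabla\phi_i(x_i)-T_i(x_{-i})\qquad\text{for all }i.$$

Each $\phi_i$ is then convex and $(\ell_i-\mu_i)$-smooth. The maps $T_i$ may be nonlinear.

### 2.2 Algorithms and rounds

An algorithm of *width* $m$ knows $(\mu,\ell,L)$ and the strategy sets. In each round it chooses at most $m$ joint profiles. At each of them it receives the values of all costs and all their derivatives that exist. Its queries and output are arbitrary measurable functions of earlier answers and a random seed.

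Our upper bounds use much less: one or two evaluations of each $F_i$ per round. One evaluation of each $F_i$ is also the cost of an Euler step. However, different players will evaluate at different profiles. If $F$ is available only as a single black box, each of these evaluations takes a separate call.

### 2.3 Small gain and M-matrices

For a matrix $\Gamma$ with nonpositive off-diagonal entries, let $\lambda(\Gamma)$ be its smallest real eigenvalue. We use the following standard facts [3, Chapters 2 and 6].

The eigenvalue $\lambda(\Gamma)$ has a nonnegative eigenvector. It is continuous, nondecreasing in the diagonal entries, and at most $\min_i\Gamma_{ii}$. Moreover, the following are equivalent:

- $\lambda(\Gamma)>0$;
- $\Gamma\pi>0$ for some vector $\pi>0$;
- $W\Gamma+\Gamma^\top W\succ0$ for some positive diagonal $W$.

The SGN matrix of [1] is $C(w,\alpha)=W\Gamma+\Gamma^\top W-2\alpha W$, with $\Gamma=\operatorname{diag}(\mu)-L$ and $W=\operatorname{diag}(w)$. Hence SGN holds for some weights and some positive margin exactly when

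$$\lambda\big(\operatorname{diag}(\mu)-L\big)>0. \tag{1}$$

We assume (1) throughout. The best-response map is then a contraction in the norm $\max_i\|x_i\|/\pi_i$, so each game has a unique Nash equilibrium $x^*$.

**Notation summary.** For a rate parameter $\gamma\in(0,1)$, we write

$$r=1-\gamma,\qquad \sigma=\frac{\gamma^2}{1-\gamma^2},\qquad \Lambda_i=\ell_i-\mu_i .$$

## 3 The Critical Rate: Definition and Lower Bound

### 3.1 A quadratic small-gain condition

The remaining curvature $\theta_i$ has the equivalent forms

$$\theta_i(\gamma)=\frac{\mu_i-\gamma^2\ell_i}{1+\gamma}=(1-\gamma)\mu_i-\frac{\gamma^2\Lambda_i}{1+\gamma}=r(\mu_i-\sigma\Lambda_i). \tag{2}$$

Put $\Gamma(\gamma)=\operatorname{diag}(\theta_i(\gamma))-L$. Each $\theta_i$ decreases strictly on $[0,1]$, from $\mu_i$ to a nonpositive value. By (1), the function $\lambda(\Gamma(\gamma))$ therefore has exactly one zero in $(0,1]$.

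**Definition 3.1 (Critical rate).** The *critical rate* $\gamma_*$ of $(\mu,\ell,L)$ is this zero. Equivalently, it is the smallest positive root of $\det\big(\operatorname{diag}(\mu_i-\gamma^2\ell_i)-(1+\gamma)L\big)$.

It can be computed by bisection on an $N\times N$ eigenvalue problem.

**Remark 3.1 (Relation to the SGN margin).** An SGN margin $\alpha$ gives $\lambda(\Gamma(0))>\alpha$. Since $\theta_i(\gamma)\ge\mu_i-\gamma\mu_i-\gamma^2\ell_i$, we have $\alpha\le\gamma_*\mu_{\max}+\gamma_*^2\ell_{\max}$. When $\ell_{\max}\le\beta$, it follows that

$$\frac1{\gamma_*}\le\frac{\mu_{\max}}\alpha+\sqrt{\frac\beta\alpha}.$$

### 3.2 No algorithm beats the critical rate

**Theorem 3.2 (Lower bound for every certificate).** *Let $(\mu,\ell,L)$ satisfy (1), let $n,m\ge1$, and let $\varepsilon\in(0,1)$. There is a dimension $d$ with the following property. For every randomized algorithm of width $m$, there is a separable game in $\mathcal G(\mu,\ell,L)$, with all $d_i=d$ and $x^*\ne0$, on which the output $\hat x$ after $n$ rounds satisfies*

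$$\|\hat x_i-x_i^*\|\ge(1-\varepsilon)(1-\gamma_*)^n\,\|x_i^*\|\qquad\text{for every player }i$$

*with probability at least $1-\varepsilon$. The dimension grows only logarithmically with $m$.*

The bound holds player by player, so it holds in all metrics $M(w)$ at once.

The proof (Appendix A) hides the equilibrium along a chain of unknown orthonormal directions, with coefficients decaying like $r^k$. Each player's own cost reveals at most one new direction per round, and this consumes curvature $\sigma\Lambda_i$. The couplings shift along the same chain, and this multiplies their effect at the equilibrium by $1/r$. If player $i$ has amplitude $c_i$, the equilibrium equations read

$$(\mu_i-\sigma\Lambda_i)c_i=r^{-1}(Lc)_i .$$

This is $\Gamma(\gamma)c=0$, which has a nonzero nonnegative solution at $\gamma=\gamma_*$.

**Remark 3.2 (Two classical endpoints).** For one player, $1-\gamma_*=1-\sqrt{\mu/\ell}$, the optimal rate of smooth strongly convex minimization [4, 5]. If $\ell=\mu$, then $1-\gamma_*$ is the *loop gain* $\rho$, defined as the spectral radius of $(L_{ij}/\mu_i)$. This is the rate of best-response iteration.

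## 4 Discrete-Time Dynamics: Attaining the Critical Rate

In both methods below, player $i$ announces an estimate $v_i$ of its equilibrium strategy. It evaluates its gradient at a different point $y_i$, against the announcements $v_{-i}$ of the others.

### 4.1 A projected method for all SGN games

Fix $\gamma\in(0,\gamma_*)$. Let $q\in(0,1)$ solve $(1-q)^2=2\sigma q$, and put $\zeta_i=(1-q)\Lambda_i$.

> **Projected acceleration against announced strategies.** Start from a feasible $\bar x^0=v^0$. In round $k$, each player computes
>
> $$\begin{aligned}
> y_i^k&=q\,\bar x_i^k+(1-q)\,v_i^k,\\
> v_i^{k+1}&=\Pi_{\mathcal X_i}\!\left(\frac{\zeta_iv_i^k+\mu_iy_i^k-F_i(y_i^k,v_{-i}^k)}{\zeta_i+\mu_i}\right),\\
> \bar x_i^{k+1}&=q\,\bar x_i^k+(1-q)\,v_i^{k+1}.
> \end{aligned}$$

Here $\Pi_{\mathcal X_i}$ is the Euclidean projection. All query points are feasible.

**Theorem 4.1 (Within a factor of two for all games).** *We have $q\le1-\gamma$. There are weights $w$, depending only on $(\mu,\ell,L,\gamma)$, such that for every game in $\mathcal G(\mu,\ell,L)$ and every $n$,*

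$$\|v^n-x^*\|_{M(w)}\le\gamma^{-1}q^{n/2}\,\|v^0-x^*\|_{M(w)} .$$

Since $1-q\sim\sqrt2\,\gamma$ as $\gamma\to0$, the gap to Theorem 3.2 tends to a factor of $\sqrt2$ in the exponent when $\gamma_*$ is small.

The proof (Appendix B.2) treats player $i$ as minimizing the fixed function $f_i(\cdot,x_{-i}^*)$ with a gradient error. That error is controlled by the distances $\|v_j-x_j^*\|$. These are the same distances that the other players' Lyapunov functions dissipate, so a small-gain inequality closes the loop.

### 4.2 The exact rate for separable games

In a separable game, a second query lets each player tell its own term from the interaction term. The player can then estimate $x_i^*$ and $\nabla\phi_i(x_i^*)$ jointly, by a fixed $2\times2$ least-squares update. Appendix B.3 gives the method.

**Theorem 4.2 (Exact rate).** *For every $\gamma\in(0,\gamma_*)$, there are a constant $C=C(\mu,\ell,L,\gamma)$ and a deterministic method, using two evaluations of each $F_i$ per round, such that*

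$$\|v^n-x^*\|\le C(1-\gamma)^n\|x^*\|$$

*for every separable game in $\mathcal G(\mu,\ell,L)$ and every $n$.*

Letting $\gamma\uparrow\gamma_*$ in Theorems 4.1 and 4.2 and comparing with Theorem 3.2 gives the following.

**Corollary 4.3 (Minimax linear rate).** *Fix a width $m\ge2N$. Let $\mathcal E_n$ be the infimum over $n$-round algorithms of the supremum of $\mathbb E\|\hat x-x^*\|/\|x^*\|$ over separable games in $\mathcal G(\mu,\ell,L)$ with $x^*\neq0$. Then*

$$\lim_{n\to\infty}\mathcal E_n^{1/n}=1-\gamma_* .$$

*If the supremum runs over all unconstrained games in $\mathcal G(\mu,\ell,L)$, every limit point of $\mathcal E_n^{1/n}$ lies in $[\,1-\gamma_*,\sqrt{1-\gamma_*}\,]$.*

## 5 Canonical Examples: Certified Yet Hard for Integrators

### 5.1 Closed forms for the critical rate

**Equal condition numbers.** Suppose $\ell_i=\kappa\mu_i$ for all $i$, and write the loop gain as $\rho=1-\delta$. Then $\kappa\gamma_*^2+\rho\gamma_*=\delta$, so

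$$\frac1{\gamma_*}=\frac{\rho+\sqrt{\rho^2+4\kappa\delta}}{2\delta},\qquad
\max\Big\{\sqrt{\tfrac\kappa\delta},\tfrac1\delta\Big\}\le\frac1{\gamma_*}\le\sqrt{\tfrac\kappa\delta}+\tfrac1\delta .$$

**Two players.** The critical rate solves

$$(\mu_1-\gamma^2\ell_1)(\mu_2-\gamma^2\ell_2)=(1+\gamma)^2L_{12}L_{21}.$$

The main example of [1] has $\mu_i=\ell_i=1$, $L_{12}=10$ and $L_{21}=0.05$. Its best certified Euler factor is $\sqrt{1-\alpha^2/\beta^2}\approx0.985$. The optimal factor for those block bounds is $1/\sqrt2$.

**A directed cycle.** Let $\mu_i=1$ and $L_{i,i+1}=\rho$, with indices modulo $N$ and no other couplings. Let $\ell_1=\kappa$ and $\ell_i=1$ otherwise. Then $\gamma_*$ solves

$$(1-\gamma)^{N-1}(1-\kappa\gamma^2)=(1+\gamma)\rho^N,$$

so $\gamma_*\sim\sqrt{(1-\rho^N)/\kappa}$ as $\kappa\to\infty$. Thus the loop gain and the worst condition number do not determine the optimal rate. It also depends on the network.

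### 5.2 A barrier for integrators

On a quadratic game, $F(x)=J(x-x^*)$. Give two players fixed timescales $D=\operatorname{diag}(t_1I,t_2I)$, and run Euler, RK4, extragradient, optimistic gradient or a momentum method on $DF$, with any predetermined scalar step sizes. After $n$ evaluations, the error is $p(DJ)(x^0-x^*)$ for a polynomial $p$ of degree at most $n$ with $p(0)=1$.

**Theorem 5.1 (Integrator barrier).** *Let $N=2$, $\mu_i=1$, $\ell_i=\kappa\ge2$ and $L_{12}=L_{21}=\rho\in(0,1)$. For all $t_1,t_2>0$ and every real polynomial $p$ of degree at most $n$ with $p(0)=1$, some quadratic game in $\mathcal G(\mu,\ell,L)$ on $\mathbb R^2\times\mathbb R^2$ has*

$$\text{spectral radius of }p(DJ)\ \ge\ \left(\frac{\sqrt\kappa-(1-\rho^2)}{\sqrt\kappa+(1-\rho^2)}\right)^{n}.$$

The proof is in Appendix C. The spectral radius bounds every induced norm from below, so no choice of metric avoids this barrier. The table compares the cost per digit on this family, with $\delta=1-\rho$.

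| Method or bound | Evaluations of $F$ per digit | At $\delta=1/\kappa$ |
|---|---|---|
| Euler certificate of [1] | $O(\kappa^2/\delta^2)$ | $\kappa^4$ |
| RK4 bound as stated in [1] | $O(\kappa/\delta)$ | $\kappa^2$ |
| Every method covered by Theorem 5.1 | $\Omega(\sqrt\kappa/\delta)$ | $\kappa^{3/2}$ |
| Optimum (Theorems 3.2 and 4.1) | $\Theta(\sqrt{\kappa/\delta}+1/\delta)$ | $\kappa$ |

## 6 Future Work

For nonseparable games, we determine the exponent only up to a factor of two. We do not know whether their minimax rate is $1-\gamma_*$.

A second question concerns many players who can observe gradients only at a common profile. Simulating one round of our projected method then takes up to $N$ calls to $F$. We do not know whether this dependence on $N$ is necessary.

## 7 Related Work

Gain-matrix conditions for best-response and gradient dynamics are classical [6], and Gokhale, Davydov and Bullo [7] give a contraction-theoretic treatment. These works and [1] provide sufficient conditions for given dynamics to converge.

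The closest lower bound is that of Drori and Taylor [4], who found the exact deterministic complexity of smooth strongly convex minimization in distance to the solution. Its rate is attained by triple momentum [5], and Upadhyaya et al. [8] extend this to composite minimization. Our own-player cost is a modification of the Drori–Taylor function. Our coupling is a thresholded version of the shift used in fixed-point lower bounds; see Park and Ryu [9] and, for higher derivatives, Jang and Ryu [10]. Hiding a chain by a random rotation follows Woodworth and Srebro [11] and Diakonikolas and Guzmán [12]. The new step is to run both obstructions along one chain, weighted by a Perron vector, so that they combine without loss on any network.

Our projected method builds on the accelerated scheme of Auslender and Teboulle [13]. Chen, Lan and Ouyang [14] and Lee, Ryu and Yun [15] accelerate the sum of a gradient and a monotone operator by evaluating the two terms at different points. We borrow that idea. For separable games with equal condition numbers, such splitting already leads to the order $\sqrt{\kappa/\delta}+1/\delta$. It requires an additive decomposition with access to each term, which Theorem 4.1 does not.

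Viewing the interaction as a gradient error for the problem frozen at equilibrium is due to Drusvyatskiy and Xiao [16], in performative prediction. Their accelerated guarantee requires the loop gain to be small in terms of $\kappa$, whereas ours holds for all $\rho<1$. The weighted interpolation inequality in Appendix B.3 is standard in the control analysis of first-order methods [5, 17].

For zero-sum games, Podlipnova et al. [18] determine the optimal complexity with nonlinear coupling and show that the bound of Wang and Li [19] is tight up to logarithms. There, nonlinear coupling can be polynomially harder than bilinear coupling. Under SGN, Corollary 4.3 shows that nonseparability costs at most a factor of two. Their complexity also stays bounded as $\rho\uparrow1$, so the dependence on $\delta$ found here is a general-sum effect.

Theorem 5.1 applies the spectral-shape method of Azizian et al. [20] to the spectra that SGN permits.

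## 8 Conclusion

The block bounds that certify convergence also determine, through an $N\times N$ quadratic eigenvalue problem, the best rate that can be guaranteed. The value $1-\gamma_*$ is exact for separable games and correct up to a factor of two in the exponent in general. Redesigning the metric or the integrator does not attain it. Letting each player differentiate at a point other than the one it announces does.

## Appendix A: Proof of the Lower Bound

Theorem 3.2 is trivial if $\gamma_*=1$. Otherwise take $\gamma=\gamma_*$, and choose $c\ge0$, $c\ne0$, with $\Gamma(\gamma)c=0$. Put $\nu=\gamma/(1-\gamma^2)>\sigma$. Then

$$(1+\sigma)\big(\nu(1-r^2)-\sigma\big)=\frac{\gamma^2(1-\gamma)}{(1-\gamma^2)^2}=\nu(\nu-\sigma). \tag{3}$$

### A.1 The hidden chain

For an integer $K>n$ and a threshold $\tau>0$, define

$$z_1=1,\qquad z_{k+1}=r(z_k-\tau),\qquad t_k=\sum_{j=k}^Kz_j^2,\qquad t_{K+1}=0 .$$

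At $\tau=0$, we have $t_{n+1}/t_1\to r^{2n}$ as $K\to\infty$. We can therefore fix $K$ large, and then $\tau>0$ small, so that

$$z_K\ge2\tau,\qquad \sqrt{t_{n+1}/t_1}\ge(1-\varepsilon/2)\,r^n. \tag{4}$$

Since $0<z_{k+1}<rz_k$, we have $z_k^2>(1-r^2)t_k$. By (3),

$$b:=\min_{k\le K}\,(1+\sigma)\Big(\frac{\nu z_k^2}{t_k}-\sigma\Big)>\nu(\nu-\sigma). \tag{5}$$

Let $u_1,\dots,u_K$ be orthonormal in $\mathbb R^d$, and put $z=\sum_kz_ku_k$. None of the scalar constants chosen in A.1–A.3 depends on $d$ or on this frame.

### A.2 The game

**Own costs.** Define

$$g_k=-\sigma\sum_{j<k}z_ju_j-\nu z_ku_k\quad(1\le k\le K),\qquad g_{K+1}=-\sigma z .$$

Put $G=\max_k\|g_k\|$, $p^*=(1+\sigma)z$ and $R=(2G+1)\|p^*\|$. Set

$$h_0(p)=(G+1)\|p\|-R,\qquad h_k(p)=\langle g_k,p\rangle+b\,t_k\quad(1\le k\le K+1).$$

Let $h=\max_{0\le k\le K+1}h_k$, and let

$$\psi(y)=\min_p\big\{h(p)+\tfrac12\|y-p\|^2\big\}$$

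be its Moreau envelope. The function $\psi$ is convex with $1$-Lipschitz gradient. Its gradient is $y-p$, where the minimizer $p$ is characterized by $y-p\in\partial h(p)$.

The piece $h_{K+1}$ is active at $p^*$. Indeed, $h_0(p^*)=-G\|p^*\|\le h_{K+1}(p^*)$, and (5) gives

$$h_{K+1}(p^*)-h_k(p^*)=(1+\sigma)(\nu z_k^2-\sigma t_k)-b\,t_k\ge0\qquad(1\le k\le K).$$

Since $z-p^*=g_{K+1}$, we conclude that

$$\nabla\psi(z)=-\sigma z. \tag{6}$$

**Couplings.** Choose a $C^1$ function $\chi$ with $0\le\chi'\le1$, such that $\chi(t)=0$ for $t\le\tau/2$ and $\chi(t)=t-\tau$ for $t\ge3\tau/2$.

Also choose a $C^1$ function $\varrho$ on $[0,\infty)$ with $0\le\varrho'\le1$, such that $\varrho(t)=t$ for $t\le\|z\|$ and $\varrho\le\|z\|+1$. The map $\operatorname{clip}(y)=\varrho(\|y\|)\,y/\|y\|$, with $\operatorname{clip}(0)=0$, is $C^1$ and $1$-Lipschitz. So is

$$S(y)=r^{-1}u_1+\sum_{j<K}\chi\big(\langle\operatorname{clip}(y),u_j\rangle\big)\,u_{j+1}.$$

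The recursion for $z_k$ gives

$$S(z)=z/r. \tag{7}$$

**Assembly.** A player with $c_i=0$ has cost $\frac{\mu_i}2\|x_i\|^2$. A player with $c_i>0$ has cost

$$f_i(x)=\frac{\mu_i}2\|x_i\|^2+\Lambda_ic_i^2\,\psi(x_i/c_i)-\sum_{j:\,c_j>0}L_{ij}c_j\big\langle x_i,S(x_j/c_j)\big\rangle. \tag{8}$$

This is a separable game in $\mathcal G(\mu,\ell,L)$. Consider the profile $x_i^*=c_iz$. If $c_i=0$, then $F_i(x^*)=0$. If $c_i>0$, then (2), (6) and (7) give

$$F_i(x^*)=\big[(\mu_i-\sigma\Lambda_i)c_i-r^{-1}(Lc)_i\big]z=r^{-1}(\Gamma(\gamma)c)_i\,z=0 .$$

Thus $x^*$ is the equilibrium.

### A.3 One new direction per round

For $1\le k\le K$, let $\psi^k$ be the Moreau envelope of $h^k=\max_{0\le j\le k}h_j$. Let $S^k$ be $S$ with its sum restricted to $j<k$. Both depend on the frame only through $u_1,\dots,u_k$.

**Lemma A.1 (Truncation).** *For all sufficiently small $\eta>0$, independently of $d$, and for each $k\le K$, we have $\psi=\psi^k$ and $S=S^k$ on the open set*

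$$U_k=\big\{y:\ |\langle y,u_j\rangle|<\eta(1+\|y\|)\text{ for all }j\ge k\big\}.$$

*Proof.* Let $y\in U_k$. For $j\ge k$, we have $|\langle\operatorname{clip}(y),u_j\rangle|\le\eta(\|z\|+2)$. This is at most $\tau/2$ for small $\eta$, so $S(y)=S^k(y)$.

Let $p$ attain the minimum defining $\psi^k(y)$. Since $h\ge h^k$, it suffices to show that $h(p)=h^k(p)$.

If $\|p\|\ge R+bt_1$, then $h_0(p)\ge G\|p\|+bt_1\ge h_j(p)$ for all $j\ge1$, and we are done.

Otherwise, $\|y-p\|\le G+1$ gives

$$|\langle y,u_j\rangle|\le\eta':=\eta\,(R+bt_1+G+2)\qquad(j\ge k).$$

The vector $y-p$ is a convex combination of $g_1,\dots,g_k$ and a subgradient of $h_0$ at $p$. Unless $p=0$, that subgradient is a positive multiple of $p$. In either case,

$$p=\omega\Big(y-\sum_{l\le k}\alpha_lg_l\Big)\qquad\text{for some }\omega,\alpha_l\in[0,1].$$

Hence $\langle p,u_k\rangle\le\nu z_k+\eta'$, and $|\langle p,u_l\rangle|\le\eta'$ for $l>k$.

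Now take $j>k$. The vector $g_j-g_k$ has coefficient zero on $u_1,\dots,u_{k-1}$ and coefficient $(\nu-\sigma)z_k$ on $u_k$. Its other coefficients have modulus at most $\nu$. Also $t_k-t_j\ge z_k^2$. Therefore

$$h_j(p)-h_k(p)\le\big(\nu(\nu-\sigma)-b\big)z_k^2+K\nu\eta' .$$

By (5), the right side is negative for all $k\le K$ once $\eta$ is small. ∎

### A.4 Proof of Theorem 3.2

Fix $\eta$ as in Lemma A.1, small enough that $2\eta\sqrt K\le\varepsilon r^n/2$. Draw the frame uniformly at random, independently of the algorithm's seed.

Consider an auxiliary run in which round $k$ is answered using (8) with $\psi^k,S^k$ in place of $\psi,S$. If the algorithm is undefined on some resulting transcript, let it use the zero profile. For a fixed seed, the queries in round $k$ depend only on $u_1,\dots,u_{k-1}$. Treat the output as a query in round $n+1$.

Given $u_1,\dots,u_{k-1}$, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. For any block $y$ of a query in round $k$, the spherical cap bound gives

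$$\Pr\big(|\langle y,u_j\rangle|>\eta\|y\|\big)\le2e^{-(d-n)\eta^2/2}.$$

Choose $d\ge K$ such that $2NK(nm+1)\,e^{-(d-n)\eta^2/2}\le\varepsilon$. With probability at least $1-\varepsilon$, none of these events occurs.

Suppose that none occurs. Every positive multiple of a block queried in round $k$ then lies in $U_k$. By Lemma A.1, the true and truncated costs agree on a neighbourhood of each query. By induction on $k$, the true run equals the auxiliary run.

The claimed inequality is trivial when $c_i=0$. For $c_i>0$, put $y=\hat x_i/c_i$. If $\|y\|\ge2\|z\|$, then $\|y-z\|\ge\|z\|$. Otherwise, project onto the span of $u_{n+1},\dots,u_K$ and use (4):

$$\|y-z\|\ge\sqrt{t_{n+1}}-2\eta\sqrt K\,\|z\|\ge(1-\varepsilon)\,r^n\|z\| .$$

Multiplying by $c_i$ gives the claim. By Fubini's theorem, there is a fixed frame for which it holds with probability at least $1-\varepsilon$ over the seed. ∎

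## Appendix B: Proofs of the Upper Bounds

Fix $\gamma\in(0,\gamma_*)$ and write $\theta_i=\theta_i(\gamma)$. Since $\lambda(\Gamma(\gamma))>0$, all $\theta_i$ are positive.

### B.1 Closing the loop

**Lemma B.1 (Small-gain summation).** *There are weights $\omega_i>0$, depending only on $\theta$ and $L$, such that*

$$\sum_i\omega_i\Big(\frac{\|e_i\|^2}{\theta_i}-\theta_i\|v_i-x_i^*\|^2\Big)\le0$$

*whenever $\|e_i\|\le\sum_jL_{ij}\|v_j-x_j^*\|$ for all $i$.*

*Proof.* Choose $\pi,\pi'>0$ with $\Gamma(\gamma)\pi>0$ and $\Gamma(\gamma)^\top\pi'>0$. Put $\omega_i=\pi_i'/\pi_i$ and $a_j=\|v_j-x_j^*\|$. By Cauchy–Schwarz,

$$\|e_i\|^2\le(L\pi)_i\sum_j\frac{L_{ij}a_j^2}{\pi_j}\le\theta_i\pi_i\sum_j\frac{L_{ij}a_j^2}{\pi_j}.$$

Hence $\sum_i\omega_i\|e_i\|^2/\theta_i\le\sum_j(L^\top\pi')_j\,a_j^2/\pi_j\le\sum_j\omega_j\theta_ja_j^2$. ∎

### B.2 Proof of Theorem 4.1

The function $t\mapsto(1-t)^2/(2t)$ decreases on $(0,1)$. At $t=q$ it equals $\sigma=\gamma^2/(r(2-r))$. At $t=r$ it equals $\gamma^2/(2r)\le\sigma$. At $t=r^2$ it equals $\gamma^2(1+r)^2/(2r^2)\ge2\gamma^2/r\ge\sigma$. Thus

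$$r^2\le q\le r. \tag{9}$$

Translate so that $x^*=0$. Fix a player and a round, drop their indices, and mark the next iterate by $+$. Define

$$\varphi(y)=f_i(y,0)-f_i(0)-\langle F_i(0),y\rangle-\tfrac\mu2\|y\|^2 .$$

On $\mathcal X_i$, this function is convex and nonnegative, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. It satisfies the descent lemma with constant $\Lambda$.

Put $e=F_i(y,v_{-i})-F_i(y,0)$. Then $\|e\|\le\sum_jL_{ij}\|v_j\|$, and

$$F_i(y,v_{-i})=F_i(0)+\mu y+\nabla\varphi(y)+e .$$

The projection inequality, together with the equilibrium condition $\langle F_i(0),v^+\rangle\ge0$, gives

$$\big\langle\zeta(v^+-v)+\mu v^++\nabla\varphi(y)+e,\ v^+\big\rangle\le0. \tag{10}$$

Next, write

$$\bar x^+-y=(1-q)(v^+-v)=q(\bar x-y)+(1-q)(0-y)+(1-q)v^+ .$$

Apply the descent lemma at $y$, and then convexity at the points $\bar x$ and $0$. This yields

$$\frac{\varphi(\bar x^+)-q\varphi(\bar x)}{1-q}\le\langle\nabla\varphi(y),v^+\rangle+\frac\zeta2\|v^+-v\|^2 .$$

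Combining this with (10), the terms in $\|v^+-v\|^2$ cancel:

$$\frac{2\big(\varphi(\bar x^+)-q\varphi(\bar x)\big)}{1-q}\le\zeta\|v\|^2-(\zeta+2\mu)\|v^+\|^2+2\|e\|\,\|v^+\|. \tag{11}$$

Let $\vartheta=\theta/r=\mu-\sigma\Lambda>0$. The definition of $q$ gives $\zeta/q-\zeta=2\sigma\Lambda$, so

$$H:=\zeta/q+\vartheta=\zeta+2\mu-\vartheta .$$

Define $V=2\varphi(\bar x)/(1-q)+H\|v\|^2$. Insert $2\|e\|\|v^+\|\le\|e\|^2/\vartheta+\vartheta\|v^+\|^2$ into (11), and then use $q\ge r^2$:

$$V^+\le qV+\frac{\|e\|^2}\vartheta-q\vartheta\|v\|^2\le qV+r\Big(\frac{\|e\|^2}\theta-\theta\|v\|^2\Big).$$

By Lemma B.1, $\sum_i\omega_iV_i^n\le q^n\sum_i\omega_iV_i^0$.

Finally, $V^n\ge H\|v^n\|^2$. Since $\Lambda/(1-q)=\zeta/(2\sigma q)\le H/(2\sigma)$, we also have

$$V^0\le\Big(1+\frac1{2\sigma}\Big)H\|v^0\|^2\le\gamma^{-2}H\|v^0\|^2 .$$

The theorem follows with $w_i=\omega_iH_i$. ∎

### B.3 Proof of Theorem 4.2

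Increasing the $\ell_i$ slightly enlarges the class and preserves $\gamma<\gamma_*$. We may therefore assume that $\Lambda_i>0$ for all $i$. By moving a constant into $T_i$, we may also assume that $\nabla\phi_i(0)=0$. Fix a player and drop its index, so that $x^*$ denotes its own equilibrium strategy.

**A quadratic identity.** Define linear maps of $(x,s)\in\mathbb R^{d_i}\times\mathbb R^{d_i}$ by

$$A=s+\sigma\Lambda x,\qquad B=s+\mu x,\qquad Y=r^2s+(1-r^2)\Lambda x,\qquad Z=Y-2s .$$

Set

$$a=r^2\Big(4-r^2+\frac{2\Lambda}\theta\Big),\qquad b=\frac{2\Lambda(1-r^2)}\theta,\qquad Q=a\|A\|^2+b\|B\|^2+\|Z\|^2 .$$

Using $\sigma=(1-r)^2/(r(2-r))$, one checks that

$$rB=rA+\theta x,\qquad rZ-Y=-r(1+r)(2-r)A,$$

$$rZ+Y=-(1-r)\Big(r(2+r)A-\frac{4\Lambda x}{2-r}\Big).$$

The first relation shows that $Q$ is positive definite. The three relations together give

$$\begin{aligned}
r^2\|B\|^2-\theta^2\|x\|^2&=r^2\|A\|^2+2r\theta\langle A,x\rangle,\\
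r^2\|Z\|^2-\|Y\|^2&=(1-r^2)\big(r^2(4-r^2)\|A\|^2-4r\Lambda\langle A,x\rangle\big).
\end{aligned}$$

Add $b$ times the first line to the second. The cross terms cancel, and the right side becomes $(1-r^2)a\|A\|^2$. Hence

$$r^2Q=a\|A\|^2+\|Y\|^2+b\theta^2\|x\|^2. \tag{12}$$

**The method.** Start from $v^0=\xi^0=0$ and $y^{-1}=s^{-1}=p^{-1}=0$. In round $k\ge0$, set

$$y^k=r^2p^{k-1}+Y(v^k,\xi^k)/\Lambda .$$

Query $F_i$ at $(0,v_{-i}^k)$ and at $(y^k,v_{-i}^k)$, and compute

$$t^k=-F_i(0,v_{-i}^k),\qquad s^k=F_i(y^k,v_{-i}^k)-\mu y^k+t^k,\qquad p^k=y^k-s^k/\Lambda .$$

By separability, $t^k=T_i(v_{-i}^k)$ and $s^k=\nabla\phi(y^k)$. Let $(v^{k+1},\xi^{k+1})$ minimize

$$E_k(x,s)=a\|A(x,s)-A(v^k,\xi^k)\|^2+b\|B(x,s)-t^k\|^2+\|Z(x,s)-Y(v^k,\xi^k)+2s^k\|^2 .$$

**The least-squares step.** Put $s^*=\nabla\phi(x^*)$ and $p^*=x^*-s^*/\Lambda$. Write

$$\tilde v^k=v^k-x^*,\qquad\tilde\xi^k=\xi^k-s^*,\qquad\tilde s^k=s^k-s^*,\qquad\tilde p^k=p^k-p^* .$$

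Let $A_k,Y_k,Q_k$ be the values of $A,Y,Q$ at $(\tilde v^k,\tilde\xi^k)$.

At equilibrium, $B(x^*,s^*)=T_i(x_{-i}^*)$. Hence $e^k:=t^k-B(x^*,s^*)$ satisfies the hypothesis of Lemma B.1. The function $E_k$ is nonnegative and has quadratic part $Q$, so

$$Q_{k+1}=E_k(x^*,s^*)-\min E_k\le a\|A_k\|^2+b\|e^k\|^2+\|Y_k-2\tilde s^k\|^2. \tag{13}$$

**The convexity step.** Let $\varphi(y)=\phi(y)-\phi(x^*)-\langle s^*,y-x^*\rangle$. This function is convex and $\Lambda$-smooth on the whole space. By [21, Theorem 2.1.5],

$$\varphi(y')\ge\varphi(y)+\langle\nabla\varphi(y),y'-y\rangle+\frac{\|\nabla\varphi(y')-\nabla\varphi(y)\|^2}{2\Lambda}.$$

Put $\Delta_k=\varphi(y^k)-\|\tilde s^k\|^2/(2\Lambda)$. The choices $(y,y')=(x^*,y^k)$, $(y^k,x^*)$ and $(y^k,y^{k-1})$ give, respectively,

$$\Delta_k\ge0,\qquad\Delta_k\le\langle\tilde s^k,\tilde p^k\rangle,\qquad\Delta_k-\Delta_{k-1}\le\langle\tilde s^k,\tilde p^k-\tilde p^{k-1}\rangle .$$

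The definition of $y^k$ gives $\Lambda(\tilde p^k-r^2\tilde p^{k-1})=Y_k-\tilde s^k$. Adding the last two inequalities with weights $1-r^2$ and $r^2$, we obtain

$$4\Lambda(\Delta_k-r^2\Delta_{k-1})\le4\langle\tilde s^k,Y_k-\tilde s^k\rangle=\|Y_k\|^2-\|Y_k-2\tilde s^k\|^2. \tag{14}$$

**Summation.** Define $V^k=(Q_k+4\Lambda\Delta_{k-1})/(b\theta)$. Adding (13) and (14) and applying (12) gives

$$V^{k+1}\le r^2V^k+\frac{\|e^k\|^2}\theta-\theta\|\tilde v^k\|^2 .$$

By Lemma B.1, $\sum_i\omega_iV_i^n\le r^{2n}\sum_i\omega_iV_i^0$.

By (12) and $\Delta_{n-1}\ge0$, we have $V^n\ge\theta\|\tilde v^n\|^2$. At the start, $\|s^*\|\le\Lambda\|x^*\|$ and $\Delta_{-1}\le\Lambda\|x^*\|^2/2$. Thus $V^0\le C'\|x^*\|^2$, where $C'$ depends only on $(\mu,\Lambda,\gamma)$. This proves the theorem. ∎

## Appendix C: Proof of the Integrator Barrier

By rescaling the argument of $p$ and exchanging the players if necessary, assume that $t_1=1$ and $t_2=t\ge1$. Let

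$$\Omega=\{\lambda\in\mathbb C:\ |\lambda-1|\le\rho^2\}\cup[1,\kappa].$$

**Every point of $\Omega$ occurs as an eigenvalue.** Identify $\mathbb R^2$ with $\mathbb C$. For $a\in[1,\kappa]$ and $c\in\mathbb C$ with $|c|\le\rho$, consider the costs

$$f_1=\tfrac a2|x_1|^2-\operatorname{Re}(\bar x_1c\,x_2),\qquad f_2=\tfrac12|x_2|^2-\rho\operatorname{Re}(\bar x_2x_1).$$

They define a game in $\mathcal G(\mu,\ell,L)$. Every root of $(a-\lambda)(t-\lambda)=t\rho c$ is an eigenvalue of $DJ$.

For $\lambda\in[1,\kappa]$, take $a=\lambda$ and $c=0$. For $|\lambda-1|\le\rho^2$, take $a=1$ and $c=(1-\lambda)(1-\lambda/t)/\rho$. This choice has $|c|\le\rho$, because

$$|1-\lambda/t|\le1-1/t+|1-\lambda|/t\le1 .$$

It therefore suffices to bound $\max_\Omega|p|$ from below.

**The polynomial bound.** The shifted Joukowski map

$$\Phi(\lambda)=(\lambda-1)+\frac{\rho^4}{\lambda-1}+1+\rho^4$$

sends the complement of $\Omega$ conformally onto the complement of the interval $[m_0,m_1]$, where $m_0=(1-\rho^2)^2$ and $m_1=\Phi(\kappa)\ge\kappa$. It fixes $0$ and $\infty$.

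Let $g$ be the Green function of the complement of $\Omega$ with pole at infinity. By conformal invariance and the formula for an interval,

$$e^{-g(0)}=\frac{\sqrt{m_1}-\sqrt{m_0}}{\sqrt{m_1}+\sqrt{m_0}}\ge\frac{\sqrt\kappa-(1-\rho^2)}{\sqrt\kappa+(1-\rho^2)} .$$

The Bernstein–Walsh inequality [22, Theorem 5.5.7] states that $|p(\lambda)|\le e^{ng(\lambda)}\max_\Omega|p|$ outside $\Omega$, for every polynomial of degree at most $n$. Taking $\lambda=0$ and using $p(0)=1$ proves Theorem 5.1. ∎
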